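# Testing Forecasters Who Imitate: Exact Smoothness Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feinberg and Stewart showed that a false expert tested beside a true one fails on all but a category one set of distributions. We determine when this conclusion survives if the true probability is a function, with Hölder–Zygmund smoothness $\beta$, of $d$ observable indicators. Outcomes are binary and the indicators are i.i.d. uniform. Two forecasters announce intervals from a fixed grid, the true function crosses a grid point, and a test must pass every true expert, smooth or not.

If past predictions are public, the category one conclusion is attainable exactly when $\beta<d/2$ and $\beta\le\max\{1,(d-1)/2\}$. Otherwise every test can be manipulated on an open dense set of theories. Every test can be manipulated on *all* theories exactly when $\beta\ge d/2$. If predictions are sealed, the category one conclusion is attainable exactly when $\beta\le d$, and manipulation on all theories can always be prevented. A single explicit test attains all the positive results.

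## 1 Introduction

A scientific theory usually applies the same rule again and again. A weather model, for instance, maps a few measurements to a probability of rain. Each published forecast therefore reveals something about later ones, and a charlatan can study this record. Can a tester still tell the owner of the theory from an imitator?

A lone false expert can pass the calibration test (Foster and Vohra 1998), and much more general sequential tests as well (Olszewski and Sandroni 2008; Shmaya 2008). Feinberg and Stewart (2007) showed that the presence of a true expert changes this. Their *cross-calibration test* passes true experts, while any strategy of a false expert passes with positive probability only on a category one set of distributions. Al-Najjar and Weinstein (2008) and Kavaler and Smorodinsky (2019) give related positive results using likelihood ratios. Olszewski and Sandroni (2009) show that comparative tests can be manipulated, but when no true expert is present.

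Feinberg and Stewart motivate their model with theories that link an observable indicator to a probability. Their category statement, however, is relative to the space of all distributions, in which the future need bear no relation to the past. We ask how far it extends to theories that are smooth functions of $d$ indicators. We keep their protocol of interval predictions, and we allow any Borel test of the realized play that has no Type I errors.

Cross-calibration itself does not extend. Copying the true expert's prediction from the most similar earlier day passes it against every continuous theory. A weighted version of the test does better, and no other test improves on its thresholds. For i.i.d. uniform indicators and theories of smoothness $\beta$ that cross a grid point, the results are as follows.

| Against the best test, a false expert | Public predictions | Sealed predictions |
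|---|---|---|
| fails outside a category one set | $\beta<\frac d2$ and $\beta\le\max\{1,\frac{d-1}2\}$ | $\beta\le d$ |
| can pass on an open dense set, but not everywhere | $\max\{1,\frac{d-1}2\}<\beta<\frac d2$ | $\beta>d$ |
| can pass everywhere | $\beta\ge\frac d2$ | never |

For example, with public predictions every such test can be passed, without randomizing, against all Lipschitz theories of two indicators.

A heuristic explains the exponents. Evidence against a forecaster accumulates like the sum of his squared errors. Where a theory is nearly flat at a grid point, an imitator's errors in period $t$ have size $t^{-\beta/d}$, which suggests the threshold $d/2$. For $\beta>1$, however, a generic theory crosses grid points with nonzero gradient. Errors of size $\gamma_t$ then occur only with probability about $\gamma_t$, so the relevant series is $\sum\gamma_t^3$. The classical estimation rates are $\gamma_t=t^{-\beta/(\beta+d-1)}$ from noiseless labels and $\gamma_t=t^{-\beta/(2\beta+d)}$ from outcomes alone (see Korostelev and Tsybakov 1993; Audibert and Tsybakov 2007). These suggest $(d-1)/2$ and $d$.

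At $\beta=d/2$ the heuristic series diverges, yet the false expert wins. His strategy converts the test into a sequence of bets and uses the size of each bet to decide at which scales to learn. Playing against the tester's bets is the idea of defensive forecasting (Vovk and Shafer 2005), and our learner adapts the specialists of Freund, Schapire, Singer and Warmuth (1997).

The closest learning results do not give this conclusion. Vovk (2006) tracks theories in Sobolev classes of order above $d/2$ with cumulative squared error $O(\sqrt T)$, whereas passing an arbitrary test calls for a bounded total. Kimber and Long (1995) obtain bounded totals in one dimension when exact function values are revealed. With exact values, Doron-Arad, Mehalel and Mossel (2026) show that worst-case total squared error is unbounded for Lipschitz functions of two variables. Our endpoint goes the other way, because interval predictions expose an error only when it crosses a grid point.

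## 2 The Weighted Cross-Calibration Test

Fix $n\ge2$ and divide $[0,1]$ into $n$ equal closed intervals. Let $B=\{1/n,\dots,(n-1)/n\}$ be the set of grid points. Let $I(p)$ be the interval containing $p$, the lower one in case of a tie.

In each period $t=1,2,\dots$, a *candidate* announces an interval $J_t$ and a *rival* simultaneously announces an interval $R_t$. Then $\omega_t\in\{0,1\}$ is realized. A *test* is a Borel set of plays $(R_t,J_t,\omega_t)_{t\ge1}$, on which the candidate passes.

A test is *error-free* if, for every distribution of the outcomes and every strategy of the rival, a candidate who announces $I(p_t)$ passes almost surely. Here $p_t$ is the true conditional probability that $\omega_t=1$. Cross-calibration requires that, for each pair $(R,J)$ announced infinitely often, all limit points of the frequency of ones in those periods lie in $J$. It is error-free (Feinberg and Stewart 2007, Proposition 1).

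To define our test, let $D_t=\mathbb 1_{R_t\ne J_t}$ and

$$
Z_t=\begin{cases}\omega_t-\max J_t&\text{if }R_t\text{ is above }J_t,\\ \min J_t-\omega_t&\text{if }R_t\text{ is below }J_t,\\ 0&\text{if }R_t=J_t.\end{cases}
$$

Enumerate as $s^1,s^2,\dots$ the sequences $s_t=\theta t^{-\alpha}$ with rational $\theta,\alpha\in(0,1]$. Put

$$
S^i_T=\sum_{t\le T}D_t\big(s^i_tZ_t-(s^i_t)^2\big),\qquad
\tau_m=\inf\{T: S^i_T>m+i\text{ for some }i\}.
$$

The candidate passes the *weighted cross-calibration test* if $\tau_m=\infty$ for some integer $m\ge1$.

**Theories.** Let $X=[0,1]^d$. At the start of period $t$ both forecasters observe an indicator $x_t\in X$. Unless stated otherwise, the $x_t$ are i.i.d. uniform. A *theory* is a continuous function $f:X\to[0,1]$. Under $f$, the conditional probability of $\omega_t=1$ given everything before it is $f(x_t)$. The rival is a true expert, so $R_t=I(f(x_t))$.

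The candidate is a false expert. His strategy is Borel and may be randomized. It may depend on the test and on the class of theories, but not on $f$. With *public* predictions, as in Feinberg and Stewart, he observes all past play and all indicators so far. With *sealed* predictions he observes the same things except the rival's announcements. We write

$$
\mu_t=\operatorname{dist}(f(x_t),J_t),\qquad e_t=\operatorname{dist}(f(x_t),B).
$$

Fix $\beta,L>0$ and let $r=\lfloor\beta\rfloor+1$. With $\Delta^r_u$ the $r$th difference with step $u$, define

$$
[f]_\beta=\sup_{u\neq0;\ x,\,x+ru\in X}\frac{|\Delta_u^rf(x)|}{|u|^\beta},\qquad \|f\|_\beta=\|f\|_\infty+[f]_\beta .
$$

This gives the usual Hölder class for noninteger $\beta$ and the Zygmund class for integer $\beta$. Let $H$ be the set of theories with $[f]_\beta\le L$, and let

$$
F=\{f\in H:\ \min f<b<\max f\text{ for some }b\in B\}.
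$$

The restriction excludes theories for which a constant announcement is always correct. We give $F$ the uniform topology. It is a nonempty open subset of the complete space $H$, and hence a Baire space.

We use two standard facts (Dekel and Leviatan 2004; Triebel 2006).

* **(F1)** On any cube of side $\ell$ in $X$, each $f\in H$ is uniformly within $CL\ell^\beta$ of a polynomial of degree less than $r$, where $C=C(d,\beta)$.
* **(F2)** For noninteger $\beta'\in(0,\beta)$, the members of $H$ have extensions to $\mathbb R^d$ with uniformly bounded $C^{\beta'}$ norms. In particular, if $\beta>1$, uniform convergence in $H$ implies $C^1$ convergence.

A theory is *regular* if it is $C^1$ and $\nabla f\ne0$ on $f^{-1}(B)$. Dyadic cubes are closed, those of *level* $k$ have side $2^{-k}$, and $|A|$ denotes the volume of a set $A$. Positive constants $c,C$ may depend on objects already fixed, but never on the period or the level.

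**Lemma 1.**

*(a) Every nonempty open $U\subset F$ contains a smooth regular $f_0$ such that $f_0+h\in U$ for all continuous $h$ with $\|h\|_\beta$ small enough.*

*(b) A regular theory satisfies $|\{x:\operatorname{dist}(f(x),B)\le\gamma\}|\le C_f\gamma$ for all $\gamma>0$. If $\beta>1$, the regular theories are open and dense in $F$.*

*(c) Let $u_1,u_2,\dots$ be smooth, with $|u_k|\le2^{-k\beta}$ and with derivatives of order $r$ bounded by $2^{k(r-\beta)}$. Then $\|\sum_ku_k\|_\beta\le C(d,\beta)$.*

**Proof.** (a) Take $f\in U$, let $z$ be the center of $X$, and take $\rho<1$ close to one. The function $\frac12+\rho\big(f(z+\rho(x-z))-\frac12\big)$ is defined on a larger cube, has values in $(0,1)$, and has seminorm less than $L$. Mollify it, and then add a small constant chosen by Sard's theorem.

(b) Cover $f^{-1}(B)$ by finitely many relatively open boxes, on each of which some partial derivative is bounded away from zero. Integrating along lines gives the bound in each box. Outside the boxes, $f$ is bounded away from $B$. Openness follows from (F2), and density from (a).

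(c) Sum the bounds $|\Delta^r_uu_k|\le C2^{-k\beta}\min\{1,(2^k|u|)^r\}$, using $r>\beta$. ■

## 3 A True Expert

We first check that the weighted test protects a true expert. We then show what this protection implies for an arbitrary test.

**Proposition 1.** *The weighted cross-calibration test is error-free.*

**Proof.** Suppose $J_t$ contains the true conditional probability. Given the past and both announcements, $Z_t$ has nonpositive mean and ranges over an interval of length at most one. By Hoeffding's lemma, $\exp S^i_T$ is a nonnegative supermartingale starting at one. Ville's inequality gives $\Pr(\tau_m<\infty)\le\sum_ie^{-m-i}$, which tends to zero as $m\to\infty$. ■

**Proposition 2.** *Fix an error-free test. There are $\lambda_t\in[-2n,2n]$ and $b_t\in B$, determined by the past play and $(R_t,J_t)$, with the following properties.*

*(a) If $\lambda_t>0$ then $b_t=\max J_t$, and if $\lambda_t<0$ then $b_t=\min J_t$.*

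*(b) There is $c_n>0$ such that, for every theory, indicator process and strategy, the candidate passes almost surely on the event*

$$
\sup_T\sum_{t\le T}G_t<\infty,\qquad\text{where } G_t=\lambda_t(f(x_t)-b_t)-c_n\lambda_t^2. \tag{1}
$$

**Proof.** A *farthingale* is a function $V$ on finite sequences $\pi=(p_1,\omega_1,\dots,p_t,\omega_t)$, with $p_j\in[0,1]$, that satisfies

$$
V(\pi)=(1-p)V(\pi,p,0)+pV(\pi,p,1)\quad\text{for all }p.
$$

We use the following case of Vovk (2009, Theorem 1). Let $E$ be a Borel set of infinite sequences. Suppose $E$ has probability zero whenever $p_t$ is a function of past outcomes and $\omega_t$ is drawn with probability $p_t$. Then for every $\epsilon>0$ some $[0,\infty]$-valued farthingale starts below $\epsilon$ and has upper limit at least one on $E$.

Stop such farthingales when they exceed $1/2$, and sum over $\epsilon=2^{-j}$. This gives a nonnegative farthingale $V$ with $V(\emptyset)\le1$ that tends to infinity on $E$.

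*Coding the play.* Let $\delta_t=2^{-t}/(4n)$. For each $t$, choose pairwise disjoint finite sets $C_t(R,J)$ in the interior of $J$ that cut $J$ into pieces of length at most $\delta_t$. A point of $C_t(R,J)$ is a *code* for $(R,J)$. Let $E$ consist of all coded versions of plays on which the candidate fails.

This set satisfies the hypothesis above. Indeed, given a rule for $p_t$, let the candidate announce $I(p_t)$, and let the rival announce the $R$ that $p_t$ codes, if any. On $E$ this truthful candidate fails. Take $V$ for this $E$. It is finite on coded sequences because codes lie in $(0,1)$.

*Choosing the codes.* We assign to each finite play $h$ a distribution $\nu_h$ on its coded versions, one period at a time, and set $W(h)=\int V\,d\nu_h$. We shall arrange that

$$
W(h,R,J,\omega)\le W(h)\big(1+2^{-t}+\lambda_t(\omega-b_t)\big). \tag{2}
$$

Write $W=W(h)$. If $W=0$, append any code and take $\lambda_t=0$. Otherwise, for $p\in C_t(R,J)$, the farthingale identity and nonnegativity give

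$$
\int V(\pi,p,\omega)\,d\nu_h(\pi)=W+a(p)(\omega-p),\qquad -\frac W{1-p}\le a(p)\le\frac Wp .
$$

If $a(p)\ge0$ at the largest code, append that code and take $\lambda_t=a(p)/W\le2n$ and $b_t=\max J$. Then (2) holds because $2n\delta_t\le2^{-t}$. If $\max J=1$, the last term in (2) is nonpositive, so we take $\lambda_t=0$ instead. Whenever $\lambda_t=0$, the choice of $b_t\in B$ is arbitrary. Failing this first case, if $a(p)\le0$ at the smallest code, proceed symmetrically.

In the remaining case there are consecutive codes $p<p'$ with $a(p)>0\ge a(p')$. As in Foster (1999), mix them, with weights $\theta$ and $1-\theta$ such that $\theta a(p)+(1-\theta)a(p')=0$. For either outcome the new value is $W+\theta a(p)(p'-p)$. Also

$$
\theta a(p)\le W/\max\{p,1-p'\}\le4W.
$$

So (2) holds with $\lambda_t=0$.

Along any failing play, $W\to\infty$ by Fatou's lemma.

*The passing criterion.* For $-1\le y\le2n+1$ we have $\sqrt{1+y}\le1+y/2-c'y^2$, with $c'>0$ depending only on $n$. Apply this to $y=2^{-t}+\lambda_t(\omega_t-b_t)$. Since $|\omega_t-b_t|\ge1/n$, we have $y^2\ge\lambda_t^2/(2n^2)-4^{-t}$. With $c_n=c'/n^2$, conditioning on everything before $\omega_t$ gives

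$$
\mathbb E\big[\sqrt{W_t}\mid\cdot\,\big]\le\sqrt{W_{t-1}}\,\exp(C2^{-t}+G_t/2).
$$

Thus $\sqrt{W_T}\exp\big(-\sum_{t\le T}(C2^{-t}+G_t/2)\big)$ is a nonnegative supermartingale, and is almost surely bounded. On the event (1), $W_T$ is then bounded, so the candidate passes. ■

## 4 False Experts: The Limits of Non-Manipulability

We begin with strategies that pass. We then show that the weighted test defeats every strategy in the remaining cases.

### 4.1 Facing Smooth Theories

**Proposition 3.** *With public predictions, one pure strategy passes cross-calibration almost surely against every continuous theory, for every indicator sequence.*

**Proof.** For $t\ge2$ announce $R_j$, where $x_j$ is the earliest of the previous indicators nearest to $x_t$. The distance $|x_t-x_j|$ tends to zero, since otherwise $X$ would contain an infinite separated set. By uniform continuity, $\mu_t\to0$.

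Consider a pair $(R,J)$ announced infinitely often. The average of $\omega_t-f(x_t)$ over those periods tends to zero almost surely, by the martingale argument of Dawid (1982). Hence all limit points of the frequency lie in $J$. ■

The next proposition shows that, for smooth enough theories, no change of test can help.

**Proposition 4.** *Let predictions be public. For every error-free test there is a pure strategy that, for every indicator sequence, passes almost surely*

*(a) against every $f\in H$, if $\beta\ge d/2$;*

*(b) against every regular $f\in H$, if $\max\{1,(d-1)/2\}<\beta<d/2$.*

**Proof.** Put $\sigma=\min\{\beta,d/2\}$ and $a_k=2^{-k\sigma}$. Write $a_Q=a_k$ for a dyadic cube $Q$ of level $k$. Fix $b\in B$ and let $g=(f-b)/M$. By (F1), we can choose $M\ge1$, independently of $f$, so that

$$
|g|\le1,\quad\text{and on each dyadic }Q,\ g\text{ is within }a_Q/2\text{ of a polynomial of degree}<r. \tag{3}
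$$

We first construct a *learner* for the sign of $g$. In period $t$ it sees $x_t$, casts a vote $y_t\in\{-1,1\}$, and then receives a *stake* $s_t\ge0$. The stakes are arbitrary, subject to one promise:

$$
s_t>0\quad\Longrightarrow\quad y_t\,g(x_t)\le0. \tag{4}
$$

Give the space of polynomials of degree less than $r$ the supremum norm on the unit cube. Choose a lattice $\Lambda$ in this space such that every polynomial is within $1/2$ of $\Lambda$. Choose weights $w(\pi)=c(1+\|\pi\|)^{-C}$ with $\sum_{\pi\in\Lambda}w(\pi)\le1$. Write $\pi_Q$ for $\pi$ transported affinely to a cube $Q$.

A *specialist* is a pair $(Q,\pi)$, with $Q$ dyadic of level at least one and $\pi\in\Lambda$. It is *awake* at $x$ if $x\in Q$ and $|\pi_Q(x)|>1$, and it then recommends the sign of $\pi_Q(x)$. It has a counter $z$, initially zero, and *capital*

$$
a_Q^2\,w(\pi)\,\psi(z),\qquad\text{where }\psi(z)=(e^{z/10}-1)^3 .
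$$

The learner votes for the sign backed by more awake capital, breaking ties in favor of $+1$. If $s_t=0$, nothing changes. If $s_t>0$, the awake specialists that recommended $y_t$ have their counters reset to zero. Those that recommended $-y_t$ add $\min\{1,s_t/a_Q\}$ to their counters.

Call a dyadic cube of level $k\ge1$ a *transition cube* if it contains a point at which $2a_k<|g|\le2a_{k-1}$. Let $\mathcal T$ be the set of these cubes. Put

$$
A_Q=\max_Q|g|,\qquad \Gamma(g)=\sum_{Q\in\mathcal T}a_Q^2\log_2(A_Q/a_Q).
$$

Each logarithm in this sum exceeds one.

**Lemma 2.** *If (3) and (4) hold and $\Gamma(g)<\infty$, then for every $\epsilon>0$,*

$$
\sup_T\sum_{t\le T}\big(s_t|g(x_t)|-\epsilon s_t^2\big)<\infty .
$$

**Proof of Lemma 2.** For $0\le u\le1$ we have $e^{(z+u)/10}-1\le1.11(e^{z/10}-1)+0.11u$. Since $1.22^3<2$, it follows that

$$
\psi(z+u)\le2\psi(z)+2u^3.
$$

In an update, the specialists that are reset hold at least as much capital as those that advance. Their loss therefore pays for the factor two. A point lies in at most $2^d$ cubes of each level, so total capital grows by at most

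$$
2^{d+1}\sum_ka_k^2\min\{1,s_t/a_k\}^3
=2^{d+1}\Big(\sum_{a_k\le s_t}a_k^2+\sum_{a_k>s_t}\frac{s_t^3}{a_k}\Big)\le C_0s_t^2 .
$$

Both sums are geometric. Hence

$$
\text{total capital after period }T\ \le\ C_0\sum_{t\le T}s_t^2. \tag{5}
$$

For each $Q\in\mathcal T$, use (3) to select a specialist $(Q,\pi)$ with $|g/a_Q-\pi_Q|\le1$ on $Q$. Let $w_Q$ be its weight and $z_Q$ its counter after period $T$. Whenever it is awake, $g$ is nonzero and has the recommended sign. By (4), it is never reset. It is awake at each point of $Q$ where $|g|>2a_Q$. Finally, $\|\pi\|\le1+A_Q/a_Q$, so $\log(1/w_Q)\le C\log_2(A_Q/a_Q)$.

Suppose $s_t>0$ and $g(x_t)\ne0$. Take $k\ge1$ with $2a_k<|g(x_t)|\le2a_{k-1}$, and a cube $Q$ of level $k$ containing $x_t$. Then $Q\in\mathcal T$, and its selected specialist advances by $u=\min\{1,s_t/a_k\}$.

If $s_t\le a_k$, then $s_t|g(x_t)|\le2^{1+\sigma}a_k^2u$. If $s_t>a_k$, then $u=1$ and $s_t|g(x_t)|\le\frac\epsilon2s_t^2+g(x_t)^2/(2\epsilon)$. In either case $s_t|g(x_t)|\le\frac\epsilon2s_t^2+C_\epsilon a_k^2u$. Summing,

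$$
\sum_{t\le T}s_t|g(x_t)|\le\frac\epsilon2\sum_{t\le T}s_t^2+C_\epsilon\sum_{Q\in\mathcal T}a_Q^2z_Q. \tag{6}
$$

For $0<\zeta\le1$,

$$
z_Q/10\le\log(2+\psi(z_Q))\le\log\frac1{\zeta w_Q}+2+\zeta w_Q\psi(z_Q).
$$

By (5), the last sum in (6) is therefore at most $C_\zeta\Gamma(g)+10\zeta C_0\sum_{t\le T}s_t^2$. Choose $\zeta$ with $10\zeta C_0C_\epsilon\le\epsilon/2$. ■

**Lemma 3.** *In both cases of Proposition 4, $\Gamma(g)<\infty$.*

**Proof of Lemma 3.** In case (b), $\sigma=\beta>1$ and $f$ is Lipschitz. The transition cubes of level $k$ thus lie in $\{|f-b|\le C2^{-k}\}$. By Lemma 1(b) there are at most $C2^{k(d-1)}$ of them. Hence $\Gamma(g)\le C\sum_kk\,2^{k(d-1-2\beta)}<\infty$.

In case (a), $a_Q^2=|Q|$. We use a stopping argument of John–Nirenberg type.

Let $Q\in\mathcal T$ have level $k$, and let $P$ be the polynomial in (3). Then $\max_Q|P|>3a_k/2$. By equivalence of norms on polynomials, $|\nabla P|\le C2^k\max_Q|P|$ on $Q$. So for a large enough $j$, independent of $Q$, some subcube $Q'$ of level $k+j$ has $|P|>a_k$ throughout, and hence $|g|>a_k/2$ throughout. Take $j$ large enough that also $2a_{k+j-1}\le a_k/2$. Then no transition cube is contained in $Q'$.

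Let $N(x)$ be the number of transition cubes containing $x$. Let $i(Q)$ be the number containing $Q$, including $Q$ itself. Up to a null set, $\{N\ge i\}$ is the disjoint union of the transition cubes with $i(Q)=i$. On the subcube $Q'$ of each such cube, $N<i+j$ almost everywhere. Therefore

$$
|\{N\ge i+j\}|\le(1-2^{-jd})\,|\{N\ge i\}|,
$$

and so $\int N^2<\infty$.

Next we claim that $A_Q\le2a_{k-i}$, where $i=i(Q)\le k$. Suppose not. Then $k-i\ge1$, because $|g|\le1$. On the connected set $Q$, the function $|g|$ takes a value at most $2a_{k-1}$ and a value above $2a_{k-i}$. It therefore takes a value in $(2a_l,2a_{l-1}]$ for each $l=k-i,\dots,k$. This gives $i+1$ transition cubes containing $Q$, a contradiction.

Consequently,

$$
\Gamma(g)\le(1+\sigma)\sum_{Q\in\mathcal T}|Q|\,i(Q)=(1+\sigma)\int\frac{N(N+1)}2<\infty.\qquad■
$$

We can now define the candidate's strategy. He runs one learner for each $b\in B$. He assigns the vote $+1$ to the endpoint $0$ and the vote $-1$ to the endpoint $1$. He announces the lowest interval whose left endpoint has vote $+1$ and whose right endpoint has vote $-1$.

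After seeing $R_t$, he computes $\lambda_t$ and $b_t$ from Proposition 2. Call the period *active* if $\lambda_t>0$ and $R_t$ is above $J_t$, or if $\lambda_t<0$ and $R_t$ is below $J_t$. In an active period he gives the stake $s_t=|\lambda_t|$ to the learner for $b_t$. All other stakes are zero.

Since $f(x_t)\in R_t$, the promise (4) holds for every learner. In an active period, $G_t=Ms_t|g(x_t)|-c_ns_t^2$, where $g=(f-b_t)/M$. In every other period $G_t\le0$. Apply Lemmas 2 and 3 to each of the $n-1$ learners, with $\epsilon=c_n/M$. This gives (1), so the candidate passes. ■

Proposition 4 holds for each indicator sequence separately. Tailoring the test to the sequence therefore does not help, as long as the candidate knows the resulting test.

When predictions are sealed, the candidate has to learn from outcomes.

**Proposition 5.** *Let predictions be sealed and $\beta>d$. There is a pure strategy that passes each error-free test almost surely against each regular $f\in H$.*

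**Proof.** Choose a noninteger $\beta'\in(d,\beta)$ and put $\rho_t=t^{-\beta'/(2\beta'+d)}$. We use Audibert and Tsybakov (2007, Theorem 3.2). For uniform indicators on $X$ and regression functions in a fixed $C^{\beta'}$ ball, it provides $[0,1]$-valued estimators $\hat f_t$, based on the earlier pairs $(x_j,\omega_j)$, such that

$$
\Pr\big(|\hat f_t(x)-f(x)|\ge\delta\big)\le Ce^{-c\delta^2/\rho_t^2}
$$

for all $t\ge2$, all $\delta>0$ and almost all $x$. By (F2), this applies to $H$.

Announce $J_t=I(\hat f_t(x_t))$. Then $\mu_t\le|\hat f_t(x_t)-f(x_t)|$, and $\mu_t=0$ unless this error is at least $e_t$. Hence

$$
\mathbb E[\mu_t^2\mid x_t]\le C\rho_t^2e^{-ce_t^2/(2\rho_t^2)}.
$$

Lemma 1(b) now gives $\mathbb E\mu_t^2\le C\rho_t^3$, which is summable because $\beta'>d$. For any error-free test,

$$
G_t\le|\lambda_t|\mu_t-c_n\lambda_t^2\le\mu_t^2/(4c_n).
$$

So (1) holds almost surely. ■

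### 4.2 Facing Rough Theories

Let $\beta_0=(d-1)/2$ if predictions are public, and $\beta_0=d$ if they are sealed.

**Proposition 6.** *Suppose that predictions are sealed, or that they are public and $\beta<d/2$. Fix any strategy of the false expert.*

*(a) He fails the weighted test almost surely against some $f\in F$.*

*(b) If $\beta\le\max\{1,\beta_0\}$, he passes it with positive probability only on a category one subset of $F$.*

**Proof.** We draw $f$ at random, using independent fair signs $\varepsilon_Q$ as in Assouad (1983). We write $\Pr_f$ for probability given $f$. Unsubscripted probabilities and expectations also average over $f$. Fix $m$ and write $\tau=\tau_m$.

Given everything before $\omega_t$, the mean of $Z_t$ is $\mu_t$. If $D_t=1$ then $\mu_t\ge e_t$, and if $D_t=0$ then $\mu_t=0$. Thus for $s>0$,

$$
s\mu_t-s^2D_t\ge\tfrac12s\mu_t-s^2\mathbb 1_{e_t\le2s}.
$$

Also $S^i_{\tau\wedge T}\le m+i+1$. Taking expectations, every sequence $s$ used by the test satisfies

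$$
\sup_T\sum_{t\le T}\Big(\tfrac12s_t\,\mathbb E[\mathbb 1_{\tau\ge t}\,\mu_t]-s_t^2\Pr(e_t\le2s_t)\Big)<\infty. \tag{7}
$$

We shall contradict (7) by showing that the candidate must often guess a sign about which he knows little.

Given $t_0<t$, let $Y_t$ consist of the indicators and outcomes before period $t$, together with some of the rival's announcements: all those before $t$ in the public case, and those up to $t_0$ in the sealed case. Given $x_t$, the pair $(\mathbb 1_{\tau>t_0},J_t)$ is generated from $Y_t$ by a random rule that does not depend on $f$.

For two theories put

$$
\eta(f,f')=|\{x:I(f(x))\ne I(f'(x))\}|+\|f-f'\|_{L^1}.
$$

One period's data can be coupled under the two theories so as to differ with probability at most $\eta(f,f')$. The total variation distance between the two laws of $Y_t$ is therefore at most

$$
t\,\eta(f,f')\quad\text{(public)},\qquad t_0\,\eta(f,f')+\sqrt{2nt}\,\|f-f'\|_{L^2}\quad\text{(sealed)}. \tag{8}
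$$

The second bound uses Pinsker's inequality for the periods after $t_0$. It requires both theories to lie in $[\frac1{2n},1-\frac1{2n}]$ wherever they differ, which will be the case.

A *probe of size $\gamma$* for period $t$, at $b\in B$, consists of a cube $Q$ determined by $x_t$ and an event $\Pi$. The event is determined by $x_t$ and by the random parameters of $f$ other than $\varepsilon_Q$. On $\Pi$ we require

$$
\varepsilon_Q(f(x_t)-b)\ge\gamma/2.
$$

Let $V$ be the probability of $\Pi$ given all the parameters, and let $v=\mathbb EV$.

**Lemma 4.** *Given $q>0$ and $C_1\ge1$, choose $t_0$ with $\Pr(t_0<\tau<\infty)\le q/(8C_1)$. Suppose a probe of size $\gamma$ for a period $t>t_0$ satisfies the following.*

*(i) $V\le C_1v$ and $\mathbb E[V\Pr_f(\tau=\infty)]\ge qv$.*

*(ii) On $\Pi$, reversing $\varepsilon_Q$ changes the law of $Y_t$ by at most $q/2$ in total variation.*

*Then $\mathbb E[\mathbb 1_{\tau\ge t}\,\mu_t]\ge q\gamma v/16$.*

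**Proof of Lemma 4.** The side of $b$ on which $J_t$ lies is a guess of $\varepsilon_Q$. On $\Pi$, a wrong guess gives $\mu_t\ge\gamma/2$.

Let $A=\{\tau>t_0\}$. Condition on $x_t$ and on the other parameters, with $\Pi$ holding. Let $P_+$ and $P_-$ be the laws for the two values of $\varepsilon_Q$. By (ii),

$$
P_+(A,\text{ guess }-)+P_-(A,\text{ guess }+)\ge\max\{P_+(A),P_-(A)\}-q/2.
$$

Now average, using (i) and the independence of $x_t$ from the parameters and the past. This gives $\Pr(A\cap\Pi,\text{ wrong guess})\ge qv/4$. By the same independence,

$$
\Pr(\Pi,\ t_0<\tau<t)\le C_1v\cdot\frac q{8C_1}=\frac{qv}8.
$$

Subtract, and multiply by $\gamma/2$. ■

Fix smooth functions $\varphi,\chi:\mathbb R^d\to[0,1]$. The function $\varphi$ has maximum one and is positive exactly on the open unit cube. The function $\chi$ equals one exactly on the closed unit cube and vanishes outside its concentric double. Write $\varphi_Q$ and $\chi_Q$ for their affine transports to a cube $Q$.

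The first construction perturbs a theory that is flat at a grid point.

**Lemma 5.** *Let a theory $f_1$ equal $b\in B$ on a cube $K$. There are random continuous functions $h$, with $\|h\|_\beta$ surely as small as desired, such that $h$ vanishes outside $K$, is nonzero almost everywhere on $K$, and every strategy fails almost surely under $f=f_1+h$.*

**Proof of Lemma 5.** Let $d'=d$ in the public case and $d'=2\beta+d$ in the sealed case. In both cases $d'>2\beta$. Choose a rational $\alpha\in(1/2,1-\beta/d')$ and put $\delta=d'(1-\alpha)-\beta>0$.

Tile the interior of $K$ by infinitely many dyadic cubes $K_1,K_2,\dots$. Divide $K_i$ into dyadic cubes of side $\ell_i$, where $\ell_i$ decreases strictly and so fast that $|K_i|\ell_i^{-\delta}\to\infty$. With the inner sum taken over these cubes, set

$$
h=\kappa\sum_i\sum_{Q\subset K_i}\varepsilon_Q\,\ell_i^\beta\,\varphi_Q .
$$

Lemma 1(c) gives $\|h\|_\beta\le C\kappa$. Take $\kappa>0$ small, and in particular so that $|h|<1/(2n)$.

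Suppose that $q=\Pr(\tau_m=\infty)>0$ for some strategy and some $m$. For a given $i$, let $\Pi$ be the event that $x_t$ lies in one of the cubes $Q\subset K_i$ and $\varphi_Q(x_t)\ge1/2$. This is a probe of size $\kappa\ell_i^\beta$ with $V=v=c|K_i|$. So (i) holds with $C_1=1$.

Let $f'$ result from reversing $\varepsilon_Q$. Then $\eta(f,f')\le2\ell_i^d$ and $\|f-f'\|_{L^2}^2\le C\ell_i^{2\beta+d}$. By (8), for large $i$, condition (ii) holds throughout $t_0<t\le T_i$, where $T_i=\lfloor c\ell_i^{-d'}\rfloor$ and $c$ is independent of $i$.

Take $s_t=t^{-\alpha}$ in (7). The subtracted terms are summable. By Lemma 4, the positive terms up to $T_i$ total at least

$$
c|K_i|\,\ell_i^\beta\, T_i^{1-\alpha}\ge c'|K_i|\,\ell_i^{-\delta}\to\infty.
$$

This contradicts (7). ■

For $\beta>1$, theories with a flat piece at a grid point are not dense. The second construction instead perturbs a regular crossing at all scales at once.

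**Lemma 6.** *Let $1<\beta\le\beta_0$, and let $U\subset F$ be nonempty and open. There is a random $f\in U$, with $|f^{-1}(B)|=0$ almost surely, for which no strategy and no $m$ satisfy $\Pr_f(\tau_m=\infty)\ge1/m$ almost surely.*

**Proof of Lemma 6.** Take $f_0\in U$ from Lemma 1(a). It equals some $b\in B$ at an interior point $x^*$, and its gradient there is nonzero. After relabeling coordinates, choose a cube $K\subset X$ centered at $x^*$ on which $|\partial_1f_0|\ge2c_0>0$ and $|f_0-b|<1/(4n)$. Let

$$
f=f_0+\xi+h,\qquad h=\kappa'\sum_{k\ge1}\ \sum_{Q\text{ of level }k}\varepsilon_Q\,2^{-k\beta_0}\chi_Q,
$$

where $\xi$ is uniform on $[-\kappa,\kappa]$ and independent of the signs.

Lemma 1(c) gives $\|h\|_\beta\le C\kappa'$. Since $\beta_0>1$, also $|\nabla h|\le C\kappa'$. Both bounds remain valid if some signs are replaced by zero. Choose $\kappa$ and then $\kappa'$ so small that, for all such coefficients,

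$$
f\in U,\qquad |h|\le\kappa/4,\qquad\text{and on }K:\quad |\partial_1f|\ge c_0,\quad |f-b|<1/(2n).
$$

Because of the uniform shift, $|f^{-1}(B)|=0$ almost surely, and

$$
\Pr(e_t\le2s)\le2ns/\kappa. \tag{9}
$$

Suppose that $\Pr_f(\tau_m=\infty)\ge q=1/m$ almost surely. Let $K'$ be the set of points in the concentric half of $K$ at which $|f_0-b|\le\kappa/4$. It has positive volume.

For a level $k$, put $\ell=2^{-k}$ and $\gamma=\kappa'\ell^{\beta_0}\le\kappa/4$. Let $Q$ be the cube of level $k$ containing $x_t$. Let $\bar f$ be $f$ with $\varepsilon_Q$ replaced by zero, so that $f(x_t)=\bar f(x_t)+\varepsilon_Q\gamma$. Then

$$
\Pi=\{x_t\in K',\ |\bar f(x_t)-b|\le\gamma/2\}
$$

defines a probe of size $\gamma$.

Integrating over $\xi$ gives $v=|K'|\gamma/(2\kappa)$. On $\Pi$ we have $|f(x_t)-b|\le3\gamma/2$, so integrating along the first coordinate gives $V\le3\gamma/c_0$. Thus (i) holds with a constant $C_1$ independent of $k$.

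For large $k$, the double of any such $Q$ that meets $K'$ lies in $K$. Reversing $\varepsilon_Q$ changes the rival's announcement only at points of that double where $|\bar f-b|\le\gamma$. Hence

$$
\eta(f,f')\le C\ell^{d-1}\gamma,\qquad \|f-f'\|_{L^2}^2\le C\ell^d\gamma^2.
$$

In the public case $\ell^{d-1}=(\gamma/\kappa')^2$, so the bound (8) is at most $Ct\gamma^3$. In the sealed case $\ell^d=\gamma/\kappa'$, so it is at most $Ct_0\gamma+C\sqrt{t\gamma^3}$.

For period $t$, use the least $k$ with $\gamma\le c_2t^{-1/3}$. If $c_2$ is small, then for all large $t$ condition (ii) holds and $\gamma\ge2^{-\beta_0}c_2t^{-1/3}$. Lemma 4 gives

$$
\mathbb E[\mathbb 1_{\tau\ge t}\,\mu_t]\ge c_3t^{-2/3}.
$$

Take $s_t=\theta t^{-1/3}$. By (9), the $t$th term in (7) is eventually at least

$$
\Big(\frac{c_3\theta}2-\frac{2n\theta^3}\kappa\Big)\frac1t .
$$

For small rational $\theta>0$ the coefficient is positive, contradicting (7). ■

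We now prove (a). Let $f_1$ be a grid point $b$ plus a small smooth function that vanishes on a cube and takes both signs elsewhere. Lemma 5 gives a random theory in $F$ against which the strategy fails almost surely. It therefore fails almost surely against some realization of that theory.

For (b), the theories against which the strategy passes with positive probability are covered by the sets

$$
F_m=\{f\in F:\Pr\nolimits_f(\tau_m=\infty)\ge1/m\}.
$$

Suppose some $F_m$ is dense in a nonempty open set $U$. Take $f\in U$ with $|f^{-1}(B)|=0$, and take $f_j\in F_m$ converging to $f$. Then $\eta(f_j,f)\to0$. By coupling, for each $T$,

$$
\Pr\nolimits_f(\tau_m>T)=\lim_j\Pr\nolimits_{f_j}(\tau_m>T)\ge1/m.
$$

Hence

$$
f\in U\text{ and }|f^{-1}(B)|=0\quad\Longrightarrow\quad f\in F_m. \tag{10}
$$

If $\beta>1$, this contradicts Lemma 6.

If $\beta\le1$, take $f_0\in U$ from Lemma 1(a) and an interior point $x^*$ with $f_0(x^*)=b\in B$. Let $\chi_k$ be $\chi$ transported to the cube of side $2^{-k}$ centered at $x^*$. Define

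$$
f_1=f_0-\frac1j\sum_{k=j+1}^{2j}\chi_k\,(f_0-b).
$$

The function $\chi_k(f_0-b)$ is bounded by $C2^{-k}$, and its derivatives of order $r$ are bounded by $C2^{k(r-1)}$. Since $\beta\le1$, Lemma 1(c) gives $\|f_1-f_0\|_\beta\le C/j$.

Let $K$ be the smallest of these cubes. Then $f_1=b$ on $K$, and for large $j$ we have $f_1^{-1}(B)=K\cup f_0^{-1}(B)$. Take $j$ large and apply Lemma 5 with a small $h$. The random theory $f_1+h$ lies in $U$ and takes values in $B$ only on a null set, yet the strategy fails against it almost surely. This contradicts (10).

So every $F_m$ is nowhere dense, which proves (b). ■

Together, the propositions give the classification.

**Theorem 1.** *Let $n\ge2$, $d\ge1$ and $\beta,L>0$, and let the indicators be i.i.d. uniform. Consider a false expert facing a true expert whose theory lies in $F$.*

*(a) There is an error-free test that each strategy passes with positive probability only on a category one subset of $F$ if and only if*

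$$
\beta<d/2\ \text{ and }\ \beta\le\max\{1,(d-1)/2\}\quad\text{(public)},\qquad\beta\le d\quad\text{(sealed)}.
$$

*When the relevant condition fails, every error-free test is passed almost surely by some pure strategy on an open dense subset of $F$.*

*(b) With public predictions, there is an error-free test that each strategy fails almost surely against some $f\in F$ if and only if $\beta<d/2$. For $\beta\ge d/2$, every error-free test is passed almost surely by some pure strategy on all of $F$. With sealed predictions, a test of the first kind exists for every $\beta$.*

*(c) Whenever the test sought in (a) or (b) exists, the weighted cross-calibration test is one. It does not depend on $d$, $\beta$ or $L$, and does not observe the indicators.*

**Proof.** The existence statements and (c) follow from Propositions 1 and 6. The manipulation statements follow from Propositions 4 and 5 and Lemma 1(b). They give the converse implications, since an open dense subset of the Baire space $F$ is not category one. ■
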